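# A Fundamental Lemma for Linear Quasi-Periodic Systems with Finitely Many Harmonics and Unknown Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data-driven prediction and control of discrete-time linear systems with $n$ states whose matrices are trigonometric polynomials of degree $H$ in $d$ unknown real frequencies. Such a system need never repeat, and no scheduling signal is measured. We prove that, under a condition on the input alone, one finite noise-free trajectory determines the impulse response for all time. The required length does not depend on the frequencies, and is polynomial in $n$ and $H$ for fixed $d$. For reachable systems, a modulated Hankel matrix of the data represents the behavior and yields a predictive controller equivalent to model-based MPC. For fixed $n\ge d$, the worst-case lag is $\Theta(H^{2^d-1})$. The shortest identifying experiment has worst-case length $\Theta(H^{2^d+d-1})$ when the frequencies are known, and $O(H^{d(2^d+1)})$ when they are not. In contrast, if the state is reachable and the horizon is fixed, $d+1$ records with random phases, initial states and inputs need only $O(H^d)$ samples.

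## I. Introduction

A data-driven controller uses recorded trajectories in place of a parametric model. For linear time-invariant (LTI) systems this is justified by the *fundamental lemma* [1]: the windows of one sufficiently excited trajectory of a controllable system span all trajectories of that length. The lemma underlies Data-enabled Predictive Control (DeePC) [2]. Its excitation condition is necessary if one input is to work for all controllable systems [3], and the shortest online experiments are also known [4].

For a time-varying system, different windows obey different laws, so some structure is needed before the past can predict the future. Li, Simpson-Porco and Smith [5] treated *linear time-periodic (LTP)* systems whose period is a known number of samples. They used lifting [6] to bound the lag, extend the fundamental lemma, and recover model predictive control (MPC) from data. They asked whether knowledge of the period can be relaxed, and what happens when the period is wrong. Fundamental lemmas also exist for parameter-varying systems [7], where the variation is measured through a scheduling signal.

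A physical period is rarely a whole number of samples, and a plant may contain several independently rotating parts. The sampled system is then *quasi-periodic*. In general it has no LTI lift, and no two of its windows need obey the same law. It is not evident that any finite record determines its future. Integer relations among the frequencies, called resonances, are a particular obstacle, because they can hide part of the dynamics for a very long time.

*Contributions:* We consider systems whose matrices have finitely many harmonics. The data are exact, and only the bounds $n,H,d$ are known.

- Section II replaces lifting by a partial lifting whose size is bounded independently of the frequencies.
- Section III derives a sharp bound on the lag (Theorem 5) and the fundamental lemma (Theorem 9). It then bounds the length of worst-case and of random experiments (Theorems 11 and 12).
- Section IV gives a predictive controller for reachable systems. With sufficiently exciting data, a wrong frequency can make the prediction ambiguous, but never unique and wrong.
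- Section V constructs systems showing that the doubly exponential dependence on $d$ is unavoidable.

The closest earlier technique is that of Kauers, Nuspl and Pillwein [8], who split recurrences with exponential-polynomial coefficients into residue classes modulo the torsion number of the lattice of resonances. Their order bounds grow with that number, which is unbounded in our class, and do not bound the number of initial values needed. Our splitting keeps only short resonances. We also use a dimension count in the manner of Sontag [9], the classical partial realization argument [10], and a discrete form of the independence of time-frequency shifts of a Gaussian [11].

*Notation:* As in [5], $[M_1;M_2]$ is a vertical stack, $z_{[s,t)}$ stacks $z_s,\dots,z_{t-1}$, and $w=[u;y]$. For $k\in\mathbb Z^d$ let $|k|=\sum_j|k_j|$. A trigonometric polynomial of degree at most $H$ is a function $\sum_{|k|\le H}f_ke^{\mathrm ik\cdot\theta}$ on $\mathbb R^d$. We often use the following Vandermonde fact.

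**(V)** If a linear combination of $r$ sequences $\mu^t$, with distinct nonzero $\mu$, vanishes at $r$ consecutive integers, then all its coefficients vanish.

The proofs are collected in the Appendix.

## II. Linear Quasi-Periodic Systems and Partial Lifting

Consider the system
$$\mathcal S:\quad x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+D_tu_t,\tag{1}$$
with $t\in\mathbb Z$, $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$.

**Definition 1 (LQP System).** Let $n,H,d\ge1$ and $\omega\in\mathbb R^d$. The class $\mathcal Q_\omega(n,H,d)$ consists of the systems (1) with
$$(A_t,B_t,C_t,D_t)=(A,B,C,D)(t\omega),$$
where the entries of $A,B,C,D$ are real trigonometric polynomials of degree at most $H$. The union $\mathcal Q(n,H,d)$ over all $\omega$ is the class of *linear quasi-periodic (LQP)* systems.

We write $\mathcal S_\varphi$ for the system with matrices $(A,B,C,D)(\varphi+t\omega)$. It lies in the same class, so unknown phases and time shifts are covered. Smaller state dimensions are covered by padding with zeros. No arithmetic condition is placed on $\omega$, and $A_t$ may be singular. Every LTP system of period $T$ lies in $\mathcal Q_{2\pi/T}(n,\lceil T/2\rceil,1)$.

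Let $\Phi^t_s=A_{t-1}\cdots A_s$, with $\Phi^s_s=I$. The *impulse response* is given by $G^s_s=D_s$ and $G^t_s=C_t\Phi^t_{s+1}B_s$ for $t>s$. Put
$$\mathscr O^t_s=[C_s;\,C_{s+1}\Phi^{s+1}_s;\dots;\,C_t\Phi^t_s],\qquad \mathscr C^t_s=[\Phi^{t+1}_{s+1}B_s,\dots,B_t],$$
and let $\mathscr I^t_s$ be the block lower triangular matrix with blocks $G^i_j$, $s\le j\le i\le t$.

### A. Partially Lifting an LQP System

Lifting uses a number $q$ of steps after which the phase returns to its starting point. We ask only that the phase return to an affine subspace. In exchange, a few consecutive returns must detect every trigonometric polynomial of the relevant degree on that subspace. This degree is proportional to $q$, because the matrices of $q$ steps are multiplied together.

**Lemma 2 (Partial Lifting).** *Let $\omega\in\mathbb R^d$ and let $a\ge1$ be an integer. There exist an integer $q\ge1$, a subspace $E\subseteq\mathbb R^d$, and a set $Z$ of $M\ge1$ points on the unit circle such that:*

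*(i) $qM\le(3a)^{2^d-1}$.*

*(ii) $q\omega\in E+2\pi\mathbb Z^d$.*

*(iii) For every $\theta\in\mathbb R^d$ and every trigonometric polynomial $f$ of degree at most $aq$, the sequence $s\mapsto f(\theta+sq\omega)$ is a linear combination of the $z^s$, $z\in Z$. If it vanishes at $M$ consecutive integers, then $f$ vanishes on $\theta+E$.*

Our bounds are expressed through
$$W(n,H,d):=(n+1)\big(3(n+1)^2H\big)^{2^d-1}.\tag{2}$$

## III. Behavioral Systems Theory for Linear Quasi-Periodic Systems

### A. Behavior and Reachability

The *restricted behavior* $\mathscr B_{[s,t]}$ is the set of trajectories $w_{[s,t]}$ of (1) from arbitrary initial states. Thus
$$\mathscr B_{[s,t]}=\{[u;y]:\ y-\mathscr I^t_su\in\operatorname{ColSpan}\mathscr O^t_s\},\tag{3}$$
and its dimension is $m(t-s+1)+\operatorname{rank}\mathscr O^t_s$.

**Definition 3 (Reachability).** A solution of (1) on $\mathbb Z$ *starts from rest* if $x_t$ and $u_t$ vanish for all sufficiently negative $t$. The system is *reachable* if every element of every restricted behavior is a segment of such a solution.

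This holds if every state can be reached from zero at every time. It is somewhat stronger than controllability in [5], which permits unreachable modes that die out in finite time. The impulse response of a reachable system determines all its restricted behaviors.

### B. The Lag of an LQP System

**Definition 4 (Lags and Regular Times).** The *lag* $\mathbf l(\mathcal S,t)$ is the least $k\ge1$ that maximizes $\operatorname{rank}\mathscr O^{t+k-1}_t$, as in [5]. The *reachability lag* at $t$ is the least $k\ge1$ that maximizes $\operatorname{rank}\mathscr C^{t-1}_{t-k}$. For fixed $K$, a time is *$K$-regular* if it maximizes $\operatorname{rank}\mathscr O^{t+K-1}_t$ over $t\in\mathbb Z$.

For period $T$, the lag is at most $nT$ [5]. The next theorem needs no period.

**Theorem 5 (Lag).** *Let $\mathcal S\in\mathcal Q(n,H,d)$ and $W=W(n,H,d)$.*

*(i) The lag and the reachability lag are at most $W$ at every time.*

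*(ii) If $K\ge W$, any $W$ consecutive times include a $K$-regular time.*

*(iii) If the impulse response is not identically zero, any $W$ consecutive times include $s\le t$ with $G^t_s\ne0$.*

*(iv) If $n\ge d$ and $H\ge2^{d+1}h$ for an odd $h\ge3$, then some system in $\mathcal Q(n,H,d)$ has lag at least $h^{2^d-1}$ at some time.*

For fixed $n\ge d$, the largest lag is therefore $\Theta(H^{2^d-1})$ as $H\to\infty$.

### C. A Fundamental Lemma for LQP Systems

Recall that a signal is *persistently exciting of order $r$* if its block Hankel matrix of depth $r$ has full row rank [1].

**Definition 6 (Spectral Persistent Excitation).** An input $u_{[0,N)}$ is *spectrally persistently exciting (s.p.e.) of order $r$* if, for any distinct $\mu_1,\dots,\mu_r$ on the unit circle, the signal $[\mu_1^tu_t;\dots;\mu_r^tu_t]$ is persistently exciting of order $r$.

Equivalently, whenever the row sequences $\beta_k(t)$ are linear combinations of $\mu_1^t,\dots,\mu_r^t$,
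$$\sum_{k=0}^{r-1}\beta_k(t)u_{t+k}=0\ \text{ for }0\le t\le N-r\quad\Longrightarrow\quad\beta\equiv0.\tag{4}$$
The property is unaffected by shifting the time origin. Order $r+K$ on $[0,N)$ implies order $r$ on $[K,N)$. Although the definition involves all frequencies at once, finite inputs satisfy it.

**Lemma 7.** *Let $0<\gamma<1$. The input with entries $(u_t)_j=\gamma^{(mt+j)^2}$, $0\le j<m$, and length $mr^2+r-1$ is s.p.e. of order $r$. So is Lebesgue almost every input of length $8mr^3$.*

Such an input cannot be blocked by any LQP system that responds to inputs at all.

**Lemma 8.** *Let $\mathcal S\in\mathcal Q(n,H,d)$, and let $u_{[0,N)}$ be s.p.e. of order $W(n,H,d)$. If $[u_{[0,N)};0]\in\mathscr B_{[0,N)}$, then the impulse response of $\mathcal S$ is identically zero.*

Now let $\hat w_{[0,N)}$ be recorded data. Fix a depth $K$ and put $H':=(n+1)KH$. Let the column $\psi(\theta)$ list a basis of the real trigonometric polynomials of degree at most $H'$. For a *candidate frequency* $\nu\in\mathbb R^d$, define
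$$\mathcal H_\nu:=\big[\,\psi(s\nu)\otimes\hat w_{[s,s+K)}\,\big]_{s=0,\dots,N-K},$$
$$\mathscr D_t(\nu):=\{w\in\mathbb R^{(m+p)K}:\ \psi(t\nu)\otimes w\in\operatorname{ColSpan}\mathcal H_\nu\}.$$
The Kronecker structure is familiar from parameter-varying systems [7], but here the scheduling signal is only a guess. The subspace $\mathscr D_t(\nu)$ is defined for every $t\in\mathbb Z$, however far from the record.

**Theorem 9 (Fundamental Lemma for LQP Systems).** *Let $\hat w_{[0,N)}$ be a trajectory of $\mathcal S\in\mathcal Q_\omega(n,H,d)$.*

*(i) Suppose $\hat u$ is s.p.e. of order $W(2n,H,2d)$. Then every system in $\mathcal Q(n,H,d)$ that admits this trajectory has the same impulse response as $\mathcal S$ on all of $\mathbb Z$.*

*(ii) Suppose $\mathcal S$ is reachable and $\hat u$ is s.p.e. of order $K+W(n+(m+p)K,H',2d)$. Then*
$$\mathscr B_{[t,t+K)}\subseteq\mathscr D_t(\nu)\qquad\text{for all }t\in\mathbb Z,\ \nu\in\mathbb R^d,\tag{5}$$
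*and at every $K$-regular time $t$,*
$$\mathscr B_{[t,t+K)}=\mathscr D_t(\omega)=\bigcap_{\nu\in\mathbb R^d}\mathscr D_t(\nu).\tag{6}$$

**Remark 10.** The last expression in (6) does not involve $\omega$. If $\mathcal S$ is observable in $K$ steps at every time, then all times are $K$-regular. In general, by Theorem 5(ii), every interval of length at most $K-W(n,H,d)+1$ lies in a window of length $K$ that starts at a $K$-regular time. By reachability, the behavior on that interval is a restriction of (6). Thus no time is excluded.

For $d=1$, $\nu=2\pi/T$ and an integer $T\le2H'$, the space $\mathscr D_t(\nu)$ is spanned by the data windows starting at times $s\equiv t\pmod T$. This is the representation of [5], where a weaker excitation condition suffices because $T$ is known. ◻

### D. The Length of the Experiment

An input *identifies* a set of systems if any two members that share a trajectory with this input have the same impulse response. Let
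$$\kappa:=2(n+m)(n+p)(2H+1)^d+2n+2d.$$

**Theorem 11 (Worst-Case Length).**

*(i) Almost every input of length $(\kappa+1)W(2n,H,d)$ identifies $\mathcal Q_\omega(n,H,d)$ for every $\omega$.*

*(ii) Almost every input of length $3(\kappa+1)(7LH)^d$ identifies the set of systems in $\mathcal Q(n,H,d)$ whose lags and reachability lags never exceed $L$. For $L=W(n,H,d)$, this set is all of $\mathcal Q(n,H,d)$.*

*(iii) Let $n\ge d$ and $H\ge2^{d+1}h$ for an odd $h\ge3$. There is an $\omega$ such that no input of length at most $mh^{2^d+d-1}$ identifies $\mathcal Q_\omega(n,H,d)$.*

Fix $m$, $p$ and $n\ge d$. With known frequencies, the shortest identifying experiment has length $\Theta(H^{2^d+d-1})$ for the worst $\omega$. With unknown frequencies, the exponent lies between $2^d+d-1$ and $d(2^d+1)$. It is at most $2d$ if both lags are bounded independently of $H$.

Far fewer samples suffice if the plant can be recorded at random phases. A *random record* is a trajectory of $\mathcal S_\varphi$ for which $\varphi,x_0,u_0,u_1,\dots$ are independent and have densities. The phase $\varphi$ is not observed.

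**Theorem 12 (Random Records).** *Let $\mathcal S\in\mathcal Q(n,H,d)$ satisfy $\operatorname{rank}\mathscr C^t_s=n$ for some $s\le t$. Take $d+1$ independent random records of length*
$$N=(m+p)K(2H'+1)^d+K.$$
*The first $d$ records determine, by a randomized procedure, a finite list of candidates with the following property. Almost surely, for the last record and its system $\mathcal S_\varphi$, the inclusion in (5) holds for every listed $\nu$ and all $t$. For at least one listed $\nu$, it is an equality for all $t$.*

For fixed $n,m,p,K,d$, the total length is $O(H^d)$. This is the order of the number of unknown coefficients.

## IV. Data-Driven Model Predictive Control for Linear Quasi-Periodic Systems

### A. Horizons and Frequency Test

We assume that offline and online data are indexed by the same sample counter. At time $t$, the total horizon $J=[t-L_{\rm p},t+L_{\rm f})$ consists of a measured past and a predicted future. Choose $\tau$ with $J\subseteq[\tau,\tau+K)$, and regard the elements of $\mathscr D_\tau(\nu)$ as signals on $[\tau,\tau+K)$.

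Call $(\nu,\tau)$ *admissible* if every $w\in\mathscr D_\tau(\nu)$ with $u_J=0$ and $y_{[t-L_{\rm p},t)}=0$ also has $y_{[t,t+L_{\rm f})}=0$. This is a rank test on the data. For $d=1$, the ranks involved are constant outside the roots of finitely many trigonometric polynomials in $\nu$, so only finitely many candidates need testing.

### B. Online Control Process

Given an admissible pair, a reference $y^{\rm ref}$ and constraint sets $\mathcal U,\mathcal Y$, we solve
$$\begin{aligned}\min_{g,\,w^*}\ \ &\sum_{i=t}^{t+L_{\rm f}-1}\|y^*_i-y^{\rm ref}_i\|_Q^2+\|u^*_i\|_R^2\\ \text{s.t.}\ \ &\mathcal H_\nu\,g=\psi(\tau\nu)\otimes w^*_{[\tau,\tau+K)},\qquad w^*_{[t-L_{\rm p},t)}=w_{[t-L_{\rm p},t)},\\ &u^*_i\in\mathcal U,\quad y^*_i\in\mathcal Y\qquad(t\le i<t+L_{\rm f}).\end{aligned}\tag{7}$$
The data constraints are linear in the decision variables. Model-based MPC replaces them by (1) and the true state $x_t$.

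**Proposition 13 (Performance Guarantee).** *Assume the hypotheses of Theorem 9(ii). For every admissible pair, (7) and model-based MPC have the same feasible future trajectories, and hence the same optimal ones.*

*An admissible pair exists if $L_{\rm p}\ge\mathbf l(\mathcal S,t-L_{\rm p})$ and $K\ge L_{\rm p}+L_{\rm f}+W(n,H,d)-1$. If $t-L_{\rm p}$ is $K$-regular, the second condition can be weakened to $K\ge L_{\rm p}+L_{\rm f}$.*

An admissible $\nu$ need not be the true frequency.

## V. A Worst-Case Example

We now construct the systems behind Theorems 5(iv) and 11(iii). They contain a gate that opens very rarely. Each additional frequency, together with one additional state, more than squares the time between openings.

Fix an odd $h\ge3$. Put $T_1=h$, $\lambda_1=0$, and
$$P_j=2hT_j+1,\qquad T_{j+1}=2T_jP_j,\qquad\lambda_{j+1}=\lambda_j+T_j,$$
$$\omega=2\pi\Big(\frac1{2^dh},\frac1{P_1},\dots,\frac1{P_{d-1}}\Big).\tag{8}$$
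By induction, $T_j\ge h^{2^j-1}$, the integer $T_j/2^{j-1}$ is odd, and $\ell_j:=T_j-\lambda_j-1\ge T_j/2$.

The first gate $\mathcal G_1$ is memoryless. Its output is $z_t=v_t$ if $h\mid t$, and $z_t=0$ otherwise.

Suppose $\mathcal G_j$ has been built, with input $v$ and output $z$. Let $F_j$ consist of $P_j-1$ and the positive multiples of $\ell_j$ below $P_j$, and put
$$a_t=\prod_{i\in F_j}\Big(1-\cos\frac{2\pi(t-i)}{P_j}\Big).$$
Let $\varepsilon_t=1$ if $2^j\mid t$, and $\varepsilon_t=0$ otherwise. The gate $\mathcal G_{j+1}$ has input $v'$, output $z'$, and one new state $\rho$:
$$\begin{aligned}v_t&=\varepsilon_tv'_t+(1-\varepsilon_t)\rho_t,\\ \rho_{t+1}&=a_{t-\lambda_j-1}\,\rho_t+\varepsilon_{t-\lambda_j}z_t,\\ z'_t&=(1-\varepsilon_{t-\lambda_j})z_t.\end{aligned}\tag{9}$$
A signal must pass through $\mathcal G_j$ twice. Between the passes it waits in $\rho$, where any zero of $a$ erases it.

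**Lemma 14.** *For $j\le d$, the gate $\mathcal G_j$ has $j-1$ states, and its matrices are trigonometric polynomials in $t\omega$ of degree at most $2^{d+1}h$. There is $c_j\ne0$ such that, starting from rest,*
$$z_{t+\lambda_j}=\begin{cases}c_jv_t,&T_j\mid t,\\0,&\text{otherwise.}\end{cases}$$

The example is an accumulator followed by the last gate:
$$x_{t+1}=x_t+b(t\omega)u_t,\qquad y=\mathcal G_d\,x.\tag{10}$$
It has $d$ states. With $h=3$ and $H=3\cdot2^{d+1}$, it has $2^{O(d^2)}$ Fourier coefficients and a lag of at least $3^{2^d-1}$.

## VI. Conclusion and Future Work

One finite noise-free trajectory determines the impulse response of a linear system with finitely many harmonics of unknown frequencies. If the system is reachable, the trajectory also gives a Hankel representation and an exact predictive controller. The worst-case cost is doubly exponential in the number of frequencies, and for $n\ge d$ we found the exact exponents for the lag and for identification with known frequencies.

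The exact exponent for unknown frequencies remains open; our two bounds differ by a factor of at most $d+1$. The excitation orders in Theorem 9 are sufficient but not optimized. We have not treated noise, the numerical conditioning of the inputs in Lemma 7, or the computational cost of the frequency search.

## Appendix: Proofs

***Proof of Lemma 2:*** Put $b=3a$, $\chi(k)=e^{\mathrm ik\cdot\omega}$, and $\Lambda=\{k\in\mathbb Z^d:\chi(k)=1\}$. Successively choose linearly independent $v_1,v_2,\ldots\in\Lambda$ with $|v_l|\le b^{2^{l-1}}$, for as long as possible. Suppose this gives $j$ vectors, where $0\le j\le d$. Let $V$ be their real span, $E=V^\perp$, and $\Delta=b^{2^j-1}$. Then
$$\prod_l|v_l|\le\Delta,\qquad\sum_l|v_l|\le\Delta,\qquad\{k\in\Lambda:|k|\le b\Delta\}\subseteq V.\tag{11}$$

Let $\Gamma=\mathbb Z^d\cap V$, and let $\Gamma_0$ be the group generated by the $v_l$. The group $\chi(\Gamma)$ has finite order $q\le[\Gamma:\Gamma_0]$, so it consists of all $q$-th roots of unity. Set $Z=\{\chi(k)^q:|k|\le aq\}$ and $M=|Z|$.

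(i): Choose $j$ coordinates for which the corresponding minor of $[v_1,\dots,v_j]$ has the largest absolute value $\delta$, with $\delta=1$ if $j=0$. Hadamard's inequality gives $\delta\le\Delta$. Let $\Pi$ be the projection along $V$ onto the space $\mathbb R^{d-j}$ of the remaining coordinates. By Cramer's rule and the maximality of $\delta$, its entries have absolute value at most one. Hence $\|\Pi k\|_\infty\le|k|$.

Let $\iota=[\Pi\mathbb Z^d:\mathbb Z^{d-j}]=[\mathbb Z^d:\Gamma\oplus\mathbb Z^{d-j}]$. Since $[\mathbb Z^d:\Gamma_0\oplus\mathbb Z^{d-j}]=\delta$, we have $\iota q\le\delta\le\Delta$. The value $\chi(k)^q$ depends only on $\Pi k$, so
$$M\le\iota(2aq+1)^{d-j}\le\iota(b\Delta)^{d-j}.$$
Therefore
$$qM\le\Delta(b\Delta)^{d-j}=b^{2^j(d-j+1)-1}\le b^{2^d-1}.$$

(ii): The map $k\mapsto qk\cdot\omega/2\pi$ is a homomorphism from $\Gamma$ to $\mathbb Z$. Since $\mathbb Z^d/\Gamma$ is torsion-free, $\Gamma$ is a direct summand of $\mathbb Z^d$. The map therefore equals $k\mapsto k\cdot k_0$ for some $k_0\in\mathbb Z^d$, and $q\omega-2\pi k_0\in E$.

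(iii): Suppose $|k|,|k'|\le aq$ and $\chi(k)^q=\chi(k')^q$. Then $\chi(k-k')=\chi(k'')$ for some $k''\in\Gamma$. Reducing modulo $\Gamma_0$, we may take $|k''|\le\sum_l|v_l|\le\Delta$. The vector $k-k'-k''$ lies in $\Lambda$ and has norm at most $2aq+\Delta\le b\Delta$. By (11), $k-k'\in V$.

Now write
$$f(\theta+sq\omega)=\sum_{z\in Z}z^s\sum_{k:\,\chi(k)^q=z}f_ke^{\mathrm ik\cdot\theta}.$$
If this vanishes at $M$ consecutive $s$, every inner sum vanishes by (V). For $\xi\in E$, the factor $e^{\mathrm ik\cdot\xi}$ is constant within each inner sum, by the preceding paragraph. Thus $f(\theta+\xi)=0$. ◻

***Setting for Theorem 5(i)–(iii) and Lemma 8.*** Apply Lemma 2 with $a=(n+1)^2H$, so that
$$(M+n)q\le W.\tag{12}$$
Let $\Phi_k(\varphi)$, $\mathscr O_k(\varphi)$, $\mathscr I_k(\varphi)$ and $g_k(\varphi)$ be the matrices $\Phi^k_0$, $\mathscr O^{k-1}_0$, $\mathscr I^{k-1}_0$ and $G^k_0$ of $\mathcal S_\varphi$. The first three have degree at most $kH$ in $\varphi$. The last has degree at most $(k+1)H$.

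Fix $\theta$. The restrictions of real trigonometric polynomials to $\theta+E$ form an integral domain, by analyticity. Let $\mathbb F_\theta$ be its field of fractions. By Lemma 2(ii), translation by $q\omega$ induces an automorphism $\sigma$ of $\mathbb F_\theta$.

Let $U_j\subseteq\mathbb F_\theta^{1\times n}$ be the row space of $\mathscr O_{jq}$, with $U_0=0$. These spaces increase, and $U_{j+1}=U_1+\sigma(U_j)\Phi_q$. Once two consecutive spaces agree, all later ones agree. Hence
$$\text{every row of every }\mathscr O_k\text{ lies in the }\mathbb F_\theta\text{-row space of }\mathscr O_{nq}.\tag{13}$$

***Proof of Theorem 5(i)–(iii):*** Fix $t$, put $\theta=t\omega$, and let $r$ be the rank of $\mathscr O_{nq}$ over $\mathbb F_\theta$. By (13), all minors of size $r+1$ of all $\mathscr O_k$ vanish on $\theta+E$. Thus $\operatorname{rank}\mathscr O_k(t'\omega)\le r$ for all $k$ and all $t'\in t+q\mathbb Z$.

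A nonzero minor of size $r$ of $\mathscr O_{nq}$ has degree at most $n^2qH\le aq$. By Lemma 2(iii), any $M$ consecutive elements of $t+q\mathbb Z$ include a time $t'$ with
$$\operatorname{rank}\mathscr O_k(t'\omega)=r\qquad\text{for all }k\ge nq.\tag{14}$$

(i): Take such a $t'$ in $[t,t+Mq)$. By (12), a free response that vanishes on $[t,t+W)$ vanishes on $[t',t'+nq)$. By (14) it then vanishes forever, so $\mathbf l(\mathcal S,t)\le W$. For the reachability lag, apply this to the LQP system with state matrix $A_{-t}^\top$ and output matrix $B_{-t}^\top$.

(ii): Start from a $K$-regular $t$. Since $K\ge nq$ and $r\ge\operatorname{rank}\mathscr O_K(t\omega)$, every $t'$ satisfying (14) is $K$-regular. Any $W\ge Mq$ consecutive times include one.

(iii): Suppose $G^{t_0}_{s_0}\ne0$. Then some $g_k$ with $k\le nq$ is not identically zero on $s_0\omega+E$. This is clear if $t_0=s_0$. Otherwise take $\theta=(s_0+1)\omega$. Some product $\mathscr O_l(\cdot)B(\cdot-\omega)$ is nonzero over $\mathbb F_\theta$, and by (13) so is the one with $l=nq$. Its blocks are $g_1(\cdot-\omega),\dots,g_{nq}(\cdot-\omega)$, which proves the claim.

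This $g_k$ has degree at most $aq$. By Lemma 2(iii), the first $Mq$ times of the given interval include an $s$ with $G^{s+k}_s=g_k(s\omega)\ne0$. By (12), $s+k$ also lies in the interval. ◻

The next lemma is the dimension count that we use for generic inputs; compare [9].

**Lemma 15.** *Let the vector $f(\zeta)$ and the matrix $X(\zeta)$ be smooth in $\zeta\in\mathbb R^k$. The set of $u$ that solve $f(\zeta)+X(\zeta)u=0$ for some $\zeta$ with $\operatorname{rank}X(\zeta)>k$ has measure zero.*

***Proof:*** Fix one of the finitely many minors of size $k+1$. Where it is nonzero, the equation expresses $k+1$ coordinates of $u$ smoothly in terms of $\zeta$ and the other coordinates. Thus $u$ lies in a smooth image of an open set of dimension $\dim u-1$. ◻

***Proof of Lemma 7:*** Consider the Hankel row for frequency $\mu$, delay $k$ and channel $j$, and put $l=mk+j$. Its entry in column $t$ is
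$$\mu^{t+k}\gamma^{(mt+l)^2}=\big(\mu^k\gamma^{l^2}\big)\,\big(\mu\gamma^{2ml}\big)^t\,\gamma^{m^2t^2}.$$
The $mr^2$ numbers $\mu\gamma^{2ml}$ are distinct. Up to row and column scaling, the Hankel matrix is therefore a nonsingular Vandermonde matrix.

For the second claim, the relations in (4) depend on $k=2mr^2+r$ real parameters. Suppose $\beta\not\equiv0$. By (V), each block of $2r$ consecutive times contains the whole window of an equation with nonzero coefficients. There are $4mr^2\ge k+1$ disjoint blocks. Taking real and imaginary parts gives a linear system in $u$ of rank greater than $k$, so Lemma 15 applies. ◻

***Proof of Lemma 8:*** We may treat one output at a time, so let $p=1$. Fix $t_0$ and put $\theta=t_0\omega$.

The rows $o_l=C(\cdot+lq\omega)\Phi_{lq}$, for $0\le l\le n$, have degree at most $(nq+1)H$. Let $j\le n$ be least such that $o_0,\dots,o_j$ are dependent over $\mathbb F_\theta$. Cramer's rule gives trigonometric polynomials $\alpha_0,\dots,\alpha_j$ of degree at most $n(nq+1)H$ such that, in $\mathbb F_\theta$, we have $\sum_l\alpha_lo_l=0$ and $\alpha_j\ne0$. If $j=0$, take $\alpha_0=1$.

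This relation eliminates the state. For $\varphi\in\theta+E+2\pi\mathbb Z^d$, every trajectory of $\mathcal S_\varphi$ satisfies
$$\sum_{l=0}^j\alpha_l(\varphi)y_{lq}=\sum_{k=0}^{nq}\beta_k(\varphi)u_k,\qquad\beta_k:=\sum_{l\le j:\ lq\ge k}\alpha_l\,g_{lq-k}(\cdot+k\omega).\tag{15}$$
Each $\beta_k$ has degree at most $(n+1)(nq+1)H\le aq$.

Put $\tilde\beta_k(t)=\beta_k(t\omega)$ for $t\equiv t_0\pmod q$, and $\tilde\beta_k(t)=0$ otherwise. By Lemma 2(iii), these sequences are combinations of the $\mu^t$ with $\mu^q\in Z$. There are $qM\le W$ such $\mu$, and $nq+1\le W$. The recorded output is zero, so (15) with $\varphi=t\omega$ gives
$$\sum_k\tilde\beta_k(t)u_{t+k}=0\qquad(0\le t\le N-W).$$
By (4), $\tilde\beta\equiv0$. By Lemma 2(iii), every $\beta_k$ vanishes on $\theta+E$.

Now consider the response of $\mathcal S_\varphi$, from rest, to a fixed impulse. As functions of $\varphi$, its outputs are elements of $\mathbb F_\theta$. Shifting (15) by $sq$ steps gives
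$$\sum_{l=0}^j(\sigma^s\alpha_l)\,y_{(s+l)q}=0\qquad(s\in\mathbb Z).$$
The leading coefficient is nonzero in $\mathbb F_\theta$, and $y_{sq}=0$ for all sufficiently negative $s$. By induction, every $y_{sq}$ vanishes identically on $\theta+E$. Evaluating at $\varphi=\theta$ shows that $G^t_i=0$ for all $t\equiv t_0\pmod q$ and $i\le t$. Since $t_0$ was arbitrary, the lemma follows. ◻

***Proof of Theorem 9:*** (i): Connect the two systems in parallel and subtract their outputs. The result lies in $\mathcal Q(2n,H,2d)$ and admits the trajectory $[\hat u;0]$. Apply Lemma 8.

(ii): The left kernel of $\mathcal H_\nu$ corresponds to the row-valued trigonometric polynomials $e$ of degree at most $H'$ with
$$e(s\nu)\hat w_{[s,s+K)}=0\qquad(0\le s\le N-K).\tag{16}$$
Hence $\mathscr D_t(\nu)$ is the common kernel of the rows $e(t\nu)$.

Fix such an $e$. Append $w_{[t-K,t)}$ to the state of $\mathcal S$, and take $z_t=e((t-K)\nu)\,w_{[t-K,t)}$ as the output. This system lies in $\mathcal Q(n+(m+p)K,H',2d)$, with frequency vector $(\omega,\nu)$. By (16), its output vanishes along the data on $[K,N)$. By Lemma 8 its impulse response is zero, so $z\equiv0$ along every solution that starts from rest. Reachability now shows that $e(t\nu)$ annihilates $\mathscr B_{[t,t+K)}$ for every $t$. This proves (5).

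Let $t$ be $K$-regular and put $r=\operatorname{rank}\mathscr O_K(t\omega)$. Choose a nonsingular $r\times r$ submatrix of $\mathscr O_K(t\omega)$, with row set $I$ and column set $I'$. For each row index $l\notin I$, define the row $e_l(\theta)$ by
$$e_l(\theta)w=\det\big[\ \mathscr O_K(\theta)_{I\cup\{l\},\,I'}\ \big|\ (y-\mathscr I_K(\theta)u)_{I\cup\{l\}}\ \big].$$
Its degree is at most $(r+1)KH\le H'$. At every time $s$ we have $\operatorname{rank}\mathscr O_K(s\omega)\le r$, so by (3) the row $e_l(s\omega)$ annihilates $\mathscr B_{[s,s+K)}$. Thus $e_l$ satisfies (16) with $\nu=\omega$.

The row $e_l(t\omega)$ has a nonzero coefficient on the $l$-th entry of $y$, and involves no other entry of $y$ outside $I$. These $pK-r$ rows are therefore independent, and
$$\dim\mathscr D_t(\omega)\le mK+r=\dim\mathscr B_{[t,t+K)}.$$
Together with (5), this proves (6). ◻

***Proof of Theorem 11(i)–(ii):*** A pair of systems $\mathcal S,\bar{\mathcal S}$, with their frequencies and initial states, is described by a vector $\zeta$ of at most $\kappa$ real parameters. The difference of their outputs is $f(\zeta)+X(\zeta)u$, where $X=\mathscr I^{N-1}_0-\bar{\mathscr I}^{N-1}_0$.

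Split $[0,N)$ into $\kappa+1$ equal intervals. It suffices to show that, if $G\not\equiv\bar G$, each interval contains $s\le t$ with $G^t_s\ne\bar G^t_s$. Indeed, $X$ is then block triangular with $\kappa+1$ nonzero diagonal blocks, and Lemma 15 applies.

(i): The difference system lies in $\mathcal Q_\omega(2n,H,d)$. Use Theorem 5(iii).

(ii): We first show that agreement for all $t-s\le2L$ implies agreement everywhere. Let $k>2L$, and assume agreement whenever $t-s<k$. Fix $s$, and put $t=s+k$ and $\tau=s+L+1$. Separating the first block column and the last block row, write
$$\mathscr O^t_\tau\,\mathscr C^{\tau-1}_s=\begin{bmatrix}Y_1&Y\\G^t_s&Y_2\end{bmatrix},\qquad Y=\mathscr O^{t-1}_\tau\,\mathscr C^{\tau-1}_{s+1}.$$
Each factor of $Y$ covers at least $L$ steps. By the lag bounds, there are matrices $R_1,R_2$ with
$$\Phi^\tau_{s+1}B_s=\mathscr C^{\tau-1}_{s+1}R_1,\qquad C_t\Phi^t_\tau=R_2\,\mathscr O^{t-1}_\tau.$$
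Hence $G^t_s=R_2YR_1=Y_2Y^\dagger Y_1$, where $\dagger$ denotes the pseudo-inverse. The same formula holds for $\bar{\mathcal S}$, and $Y,Y_1,Y_2$ involve only delays below $k$. Thus $G^t_s=\bar G^t_s$, which completes the induction.

So if $G\not\equiv\bar G$, the sequence $s\mapsto G^{s+k}_s-\bar G^{s+k}_s$ is nonzero for some $k\le2L$. It is a combination of at most $2(2(2L+1)H+1)^d\le2(7LH)^d$ exponentials. By (V), every interval of length $2(7LH)^d+2L\le3(7LH)^d$ contains a discrepancy. The last claim of (ii) is Theorem 5(i). ◻

***Proof of Theorem 12:*** A nonzero analytic function on a connected manifold is nonzero almost everywhere. Hence, almost surely, $\mathcal S_\varphi$ is reachable, all its times are $K$-regular, and $[A\ B](\varphi+t\omega)$ has rank $n$ for all $t$.

*A fixed candidate.* Fix $\nu$, and extend one record indefinitely with independent Gaussian inputs. The columns $c_s=\psi(s\nu)\otimes w_{[s,s+K)}$ are analytic in $(\varphi,x_0,u)$. Let $j$ be least such that $c_0,\dots,c_j$ are dependent for all values of these variables. Then $j$ is at most the number of rows of $\mathcal H_\nu$, so $j\le N-K$. Almost surely $c_0,\dots,c_{j-1}$ are independent, and so $c_j$ lies in their span.

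Since $[A\ B]$ is almost surely surjective, induction shows that $(\varphi+s\omega,x_s)$ has a density for every $s\ge0$. It is independent of $u_s,u_{s+1},\dots$. Moreover, $\psi(\cdot+s\nu)$ is a fixed invertible linear transform of $\psi$. The same argument therefore applies to the record started at time $s$. Almost surely,
$$c_{s+j}\in\operatorname{span}(c_s,\dots,c_{s+j-1})\qquad\text{for all }s\ge0.$$
Thus extending the record does not change $\operatorname{ColSpan}\mathcal H_\nu$. By Lemma 7 and Theorem 9, the inclusion in (5) holds almost surely for this $\nu$ and all $t$. If $\nu=\omega$, it is an equality.

*The list.* Regard the torus of candidates as a real algebraic set in the coordinates $\cos\nu_i,\sin\nu_i$. Let $\mathcal P_0$ have the torus as its only cell. For $i=1,\dots,d$, obtain $\mathcal P_i$ by splitting each cell of $\mathcal P_{i-1}$ into finitely many connected analytic semialgebraic manifolds, on each of which the matrix $\mathcal H_\nu$ of record $i$ has constant rank. This is possible because every semialgebraic set is a finite disjoint union of such manifolds [12, Prop. 2.9.10].

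Draw one point from each cell of $\mathcal P_0,\dots,\mathcal P_d$, with a density on that cell. This list is independent of the last record, so the first claim follows from the preceding step.

*An exact candidate.* For a set $\Sigma$ of candidates, let $r(\Sigma)$ be the largest rank of $\mathcal H_\nu$ over $\nu\in\Sigma$ and all $(\varphi,x_0,u)$. Put $r_0=r(\{\omega\})$, and let $\Sigma_i\in\mathcal P_i$ be the cell containing $\omega$.

Suppose $r(\Sigma_{i-1})>r_0$. Record $i$ is independent of $\Sigma_{i-1}$, so almost surely its rank exceeds $r_0$ somewhere on $\Sigma_{i-1}$. On $\Sigma_i$ its rank is at most $r_0$. Hence $\Sigma_i$ lies in a proper analytic subset of $\Sigma_{i-1}$ and has smaller dimension. If $\Sigma_i$ has dimension zero, it equals $\{\omega\}$. It follows that $r(\Sigma_i)=r_0$ for some $i\le d$.

Let $\nu$ be the point drawn from this cell. For the last record,
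$$\dim\mathscr D_t(\nu)=(m+p)K+\operatorname{rank}\mathcal H_\nu-\operatorname{rank}[\,\mathcal H_\nu,\ \psi(t\nu)\otimes I\,].$$
Almost surely the first rank is at most $r_0=\operatorname{rank}\mathcal H_\omega$. Almost surely, for all $t$, the second rank attains its maximum over $\Sigma_i$ at $\nu$, and so is at least its value at $\omega$. Thus
$$\dim\mathscr D_t(\nu)\le\dim\mathscr D_t(\omega)=\dim\mathscr B_{[t,t+K)},$$
and the inclusion is an equality. ◻

***Proof of Proposition 13:*** By reachability, $\mathscr B_J$ is the restriction of $\mathscr B_{[\tau,\tau+K)}$ to $J$. So for each future input, the true continuation of the measured past extends to an element of $\mathscr D_\tau(\nu)$, by (5). Admissibility excludes every other future output. The feasible future trajectories are therefore those of MPC.

Under either condition on $K$, there is a $K$-regular $\tau$ with $J\subseteq[\tau,\tau+K)$. In the first case this follows from Theorem 5(ii), and in the second we take $\tau=t-L_{\rm p}$. By (6), $\mathscr D_\tau(\omega)$ restricts to $\mathscr B_J$. A free response that vanishes for its first $L_{\rm p}\ge\mathbf l(\mathcal S,t-L_{\rm p})$ steps vanishes forever, so $(\omega,\tau)$ is admissible. ◻

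***Proof of Lemma 14:*** By induction on (9), every matrix entry is a sequence of period $2^dh$, except that each diagonal entry of the state matrix also has one summand of the form $a_{t-\lambda_j-1}$. A sequence of period $2^dh$ has degree at most $2^{d-1}h$ in $t\omega_1$. The sequence $a$ occurs only when $d\ge2$. Its degree in $t\omega_{j+1}$ is
$$|F_j|\le(P_j-1)/\ell_j+1\le4h+1\le2^{d+1}h.$$

The input-output formula holds for $j=1$. Assume it for $j$, and write $T,P,\lambda,\ell,c$ for $T_j,P_j,\lambda_j,\ell_j,c_j$. Modulo $P$, the sequence $a$ has one maximal run of $\ell$ nonzero terms, namely $0,\dots,\ell-1$, and all other runs are shorter. Hence $a_t\cdots a_{t+\ell-1}\ne0$ exactly when $P\mid t$, and every longer product of consecutive terms is zero.

Since $T/2^{j-1}$ is odd, $\varepsilon_{sT}=1$ exactly when $s$ is even. So at an even multiple $t$ of $T$, the inner gate reads $v'_t$, and $cv'_t$ is added to $\rho_{t+\lambda+1}$. At an odd multiple it reads $\rho$, and $\lambda$ steps later sends $c$ times that value to $z'$. Nothing else enters $\rho$ or $z'$.

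By time $t+sT$, with $s\ge1$ odd, the deposit $cv'_t$ has been multiplied by $a_t\cdots a_{t+sT-\lambda-2}$. This product has $\ell$ factors if $s=1$, and vanishes if $s\ge3$. Therefore
$$z'_{t+T+\lambda}=c^2\,a_t\cdots a_{t+\ell-1}\,v'_t\qquad\text{when }2T\mid t,$$
and $z'$ vanishes at all other times. Since $\gcd(P,2T)=1$, the gain is nonzero exactly when $2TP\mid t$. It then equals $c_{j+1}:=c^2a_0\cdots a_{\ell-1}$. ◻

***Proof of Theorems 5(iv) and 11(iii):*** Use (10) with $\omega$ from (8), adding zero states and outputs as needed.

Start at time $1$ with $x_1=1$, zero gate states and zero input. By Lemma 14, the first nonzero output occurs at time $T_d+\lambda_d$. The lag at time $1$ is thus at least $T_d\ge h^{2^d-1}$. This proves Theorem 5(iv).

Next, let $b$ range over the real $1\times m$ trigonometric polynomials whose exponents satisfy $|k_j|\le(h-1)/2$ for all $j$. They have degree at most $dh/2\le H$, and they form a space of dimension $mh^d$. The denominators in (8) are pairwise coprime and at least $h$, so the corresponding numbers $e^{\mathrm ik\cdot\omega}$ are distinct. Hence $b\ne0$ implies that $b(s\omega)\ne0$ for some $s$. In that case (10) has a nonzero impulse response, because
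$$G^{iT_d+\lambda_d}_s=c_d\,b(s\omega)\qquad\text{whenever }iT_d>s.$$

Take any input of length $N\le mh^dT_d$, and start from the zero state at time $0$. The output on $[0,N)$ vanishes provided that $x_{iT_d}=0$ for $1\le i<mh^d$. These are $mh^d-1$ homogeneous linear conditions on $b$, so some $b\ne0$ satisfies them. The resulting system shares the trajectory $[u;0]$ with the zero system, but has a different impulse response. Finally, $mh^dT_d\ge mh^{2^d+d-1}$. ◻
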